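\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\textbf{\textsf{Kernel random forests under arbitrary designs}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A kernel based on random forests (KeRF) predicts at a point by pooling, over all trees, the observations that share its cell. The known rates for centred and uniform KeRF assume uniformly distributed covariates. We remove this assumption. For H\"older regression functions, we determine the largest $L^2$ risk over all covariate distributions on $[0,1]^d$, up to constants, for every sample size and every tree level. This is done for the centred KeRF and for the uniform KeRF, with either its translation-invariant kernel or its exact connection function. We then show that the centred KeRF does much better on designs in general position. For Lipschitz functions and any design of intrinsic dimension $D\le d-5$, placed by a random rigid motion, it attains the minimax rate $n^{-2/(D+2)}$ up to a logarithmic factor. The centred forest made of the same trees can miss this rate by a power of $n$. Finally, for uniform covariates, appending two fixed linear combinations to the data makes the centred KeRF minimax with no logarithmic loss, using a polylogarithmic number of trees.

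\medskip
\noindent\emph{Index Terms} --- Random forests, kernel methods, distribution-free rate of consistency, intrinsic dimension, minimax rate.

\medskip
\noindent\emph{Mathematics Subject Classification}: 62G08, 62G20.
\end{abstract}

\section{Introduction}

The random forests of \citet{Br01} estimate a regression function by combining many randomized trees. Their splits depend on the data in a complicated way, so a large part of the theory concerns purely random forests, whose partitions ignore the sample \citep{BiDeLu08,Bi12,ArGe14}. The standard examples are centred forests, which cut a random side of each cell at its midpoint, and uniform forests, which cut it at a uniform position.

Building on the kernel view of forests \citep{Br00,GeErWe06}, \citet{Sc16} introduced KeRF estimates. They weight each tree by the number of observations in the cell of the query point, whereas a forest weights all trees equally. His main theorems assume that the covariates are uniform on $[0,1]^d$, that the noise is Gaussian and that the regression function is Lipschitz. For a suitable tree level, they bound the pointwise mean squared error by a constant times
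\[
n^{-1/(3+d\log 2)}(\log n)^2\qquad\text{and}\qquad n^{-2/(6+3d\log 2)}(\log n)^2,
\]
respectively for the centred KeRF and for a translation-invariant version of the uniform KeRF. Under the same assumptions, \citet{IaAr24a} improve both bounds, the first one to $n^{-1/(1+d\log 2)}\log n$. This is close to the sharp rate found by \citet{Kl21} for centred forests. Centred KeRF with about $n$ leaves per tree are studied by \citet{ArBoSc23} and \citet{IaAr24b}, again for uniform covariates.

The uniform design is a very special case for KeRF. All cells of a centred tree then have the same probability, so KeRF and forests have the same population version. For other designs, pooling favours the heavy cells, whatever their shape. The classical distribution-free rate for kernel estimates \citep[Chapter 5]{GyKoKrWa02} gives no control here, because the supports of KeRF kernels do not shrink to a point. \citet{ClOR26} bound the risk of finite KeRF for general designs, but their bound involves the widest cell of the ensemble and grows with the number of trees. To our knowledge, no rate for the infinite centred or uniform KeRF is known for a general design.

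The aim of this paper is to find out what pooling does when the design is arbitrary. There are two answers.
\begin{itemize}
\item Both theorems of \citet{Sc16} have a distribution-free version, and we find its exact order for every $n$ and every level (Theorem \ref{th:free}). The result also covers the uniform KeRF with its true kernel.
\item On low-dimensional designs in general position, pooling discounts the elongated cells. The centred KeRF then reaches the minimax exponent (Theorem \ref{th:generic}), and the centred forest does not (Theorem \ref{th:forest}). Under the original assumptions, the same mechanism gives the pointwise rate $n^{-2/(d+2)}$ once two linear features are appended (Theorem \ref{th:explicit}).
\end{itemize}

Minimax rates were previously obtained for forests with other splitting rules, such as Mondrian forests \citep{MoGaSc20} and forests with balanced splitting directions \citep{ZhJiBr24}. Random directions and rotations have been used to adapt data-dependent trees to the intrinsic dimension \citep{DaFr08,KpDa12,Ve12}, and splitting on linear combinations of covariates goes back at least to \citet{Br01}. In our results the centred splitting rule is unchanged, and the gain comes from the aggregation.

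Section 2 introduces the model and the three kernels. The distribution-free rate is stated in Section 3, and designs in general position are treated in Section 4. All proofs are gathered in Section 5.

\section{Notations and first definitions}

\subsection{Notations}

We observe independent copies $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ of a pair $(\bX,Y)$. Unless stated otherwise, $\bX$ takes its values in $[0,1]^d$. Its law $\nu$ is called the design. We write $\|\cdot\|$ for the Euclidean norm, $\Ball(\bx,r)$ for the closed ball, and $|\by|=y_1+\dots+y_d$ for a vector with nonnegative entries. The constants $c,C>0$ may change from line to line and never depend on $n$ or on the tree level. The symbol $\asymp$ means equality up to such constants. Fix $s\in(0,1]$ and $L,\sigma>0$.

\medskip
\noindent\textbf{(H1)} \emph{The function $m(\bx)=\E[Y|\bX=\bx]$ satisfies $|m(\bx)|\le L$ and $|m(\bx)-m(\bz)|\le L\|\bx-\bz\|^s$ for all $\bx,\bz$. Moreover, $\mathrm{Var}(Y|\bX)\le\sigma^2$ almost surely.}
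\medskip

No condition is put on $\nu$, which may be singular or have atoms. Since nothing can be learnt away from its support, we measure the error of an estimate $m_n$ by
\[
R(m_n)=\E\int\big(m_n(\bx)-m(\bx)\big)^2\nu(\dd\bx).
\]

\subsection{Three KeRF estimates}

In a tree of level $k$, the cell of $\bx$ results from $k$ successive cuts, each along a uniformly chosen coordinate. The numbers of cuts along the $d$ coordinates follow the multinomial law
\[
p_k(\ba)=\frac{k!}{a_1!\cdots a_d!}\,d^{-k},\qquad \ba\in\mathbb N^d,\ |\ba|=k.
\]
The infinite KeRF estimate is, with the convention $0/0=0$,
\begin{equation}\label{eq:kerf}
\widetilde m_{\infty,n}(\bx)=\frac{\sum_{i=1}^nY_iK_k(\bx,\bX_i)}{\sum_{i=1}^nK_k(\bx,\bX_i)},\qquad
K_k(\bx,\bz)=\sum_{|\ba|=k}p_k(\ba)\prod_{l=1}^d\kappa_{a_l}(x_l,z_l).
\end{equation}
We consider three choices of $\kappa_a$. To each we attach a positive random variable $\xi$, with independent copies $\xi_1,\xi_2,\dots$, and we set
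\[
\varphi(\lambda)=\E e^{-\lambda\xi},\qquad F_a(t)=\P\big[e^{-(\xi_1+\dots+\xi_a)}\ge t\big].
\]

\paragraph{Centred KeRF ($cc$).} Here $\kappa_a(x,z)$ is the indicator that $x$ and $z$ lie in the same dyadic interval of length $2^{-a}$. These intervals are closed on the right and open on the left, except that the first one contains $0$. We denote by $A_{\ba}(\bx)$ the dyadic box with sides $2^{-a_l}$ containing $\bx$. We take $\xi=\log2$, so that $\varphi(\lambda)=2^{-\lambda}$.

\paragraph{Translation-invariant uniform KeRF ($ti$).} This is the uniform estimate analysed by \citet{Sc16}. With $t=|x-z|$, it is given by $\kappa_a(x,z)=1-t\sum_{j<a}(-\log t)^j/j!$. Equivalently, $\kappa_a(x,z)=F_a(|x-z|)$ with $\xi$ exponential of rate $1$. Thus $\varphi(\lambda)=1/(1+\lambda)$.

\paragraph{Uniform KeRF ($uf$).} Here $\kappa_a(x,z)$ is the probability that $z$ is still in the cell of $x$ after this cell has been cut $a$ times at uniform positions. Then $K_k$ is the true connection function of the uniform forest. We take $\xi$ exponential of rate $2$, so that $\varphi(\lambda)=2/(2+\lambda)$. The following proposition explains this choice.

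\begin{proposition}\label{prop:uf}
Let $\Delta(x,z)=|\sin(\arcsin\sqrt z-\arcsin\sqrt x)|$. For the uniform KeRF, for all $a\ge0$ and $x,z\in[0,1]$,
\[
\tfrac12F_a\big(\sqrt2\,\Delta(x,z)\big)\le\kappa_a(x,z)\le F_a\big(\Delta(x,z)\big).
\]
Moreover, $\Delta(x,z)\ge|x-z|$ and $\Delta(\frac12,z)\le\sqrt2\,|z-\frac12|$.
\end{proposition}

\section{Distribution-free rate of consistency}

For each of the three estimates, define
\[
\beta=\frac{d-1+\varphi(1+2s)}{d-1+\varphi(1)}<1,\qquad
\gamma=\frac1{\varphi(1)}>1,\qquad
\alpha=\frac{\log(1/\beta)}{\log(\gamma/\beta)}.
\]

\begin{theorem}\label{th:free}
Let $\mathcal P$ be the set of all laws on $[0,1]^d\times\R$ that satisfy \textbf{(H1)}. For each of the three KeRF estimates, there are constants $c,C>0$, depending only on $d,s,L,\sigma$, such that for all $n\ge1$ and $k\ge1$,
\[
c\min\Big(1,\ \beta^k+\frac{\gamma^k}{n}\Big)\le\sup_{\mathcal P}R(\widetilde m_{\infty,n})\le C\min\Big(1,\ \beta^k+\frac{\gamma^k}{n}\Big).
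\]
In particular, $\inf_k\sup_{\mathcal P}R(\widetilde m_{\infty,n})\asymp n^{-\alpha}$, and this order is attained at $k=1+\lfloor\log n/\log(\gamma/\beta)\rfloor$.
\end{theorem}

For Lipschitz functions ($s=1$), the values are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|cc|cccc|c}
 & & & \multicolumn{4}{c|}{$\alpha$} & \\
 & $\beta$ & $\gamma$ & $d=1$ & $d=2$ & $d=3$ & $d=10$ & $\lim_{d\to\infty}d\alpha$\\ \hline
$cc$ & $1-\frac{3}{8d-4}$ & $2$ & 0.667 & 0.293 & 0.190 & 0.055 & 0.541\\
$ti$ & $1-\frac{1}{4d-2}$ & $2$ & 0.500 & 0.208 & 0.132 & 0.037 & 0.361\\
$uf$ & $1-\frac{4}{15d-5}$ & $3/2$ & 0.557 & 0.301 & 0.206 & 0.065 & 0.658
\end{tabular}
\end{center}

For the two estimates of \citet{Sc16}, his conditions $k\to\infty$ and $n/2^k\to\infty$ are therefore necessary and sufficient for consistency uniformly over $\mathcal P$. When $d\le2$, the distribution-free exponents exceed those he obtained for the uniform design. When $d\ge3$ they are smaller, and the lower bound shows that this is unavoidable. Note also that replacing the uniform kernel by its translation-invariant version changes the exponent. In high dimension, the true uniform KeRF is the best of the three and its translation-invariant version is the worst.

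The bias term $\beta^k$ is attained by a design carried by a segment parallel to an axis. Cells that are long in that direction contain more points, so pooling favours them. By comparison, Lemma \ref{lem:kernel} below, applied given the partition, bounds the risk of one centred tree by $C(1-(1-4^{-s})/d)^k+C2^k/n$ for every design. Hence, for $d\ge2$, pooling centred trees costs a power of $n$ in the worst case. The next section shows that it can also gain a power of $n$.

\section{Designs in general position}

This section concerns centred trees. The covariates are first sent into $[0,1]^d$ by a map $\Psi$, the same for all trees. The estimate is computed from the pairs $(\Psi(\bX_i),Y_i)$ and evaluated at $\Psi(\bx)$.

\paragraph{Low-dimensional designs.} We measure dimension in the sense of Assouad.

\medskip
\noindent\textbf{(H2)} \emph{The support $S$ of $\nu$ lies in $\Ball(\mathbf 0,1/4)\subset\R^d$. There are $C_0,D>0$ such that, for all $\bz\in S$ and $0<\rho\le r$, the set $S\cap\Ball(\bz,r)$ can be covered by $C_0(r/\rho)^D$ sets of diameter at most $\rho$.}
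\medskip

This assumption restricts only the support. It allows, for instance, any probability measure on a compact smooth $D$-dimensional submanifold of the ball. To put the design in general position, let
\begin{equation}\label{eq:motion}
\Psi(\bx)=U\bx+\tau,
\end{equation}
where $U$ is a uniform random orthogonal matrix and $\tau$ is uniform on $[1/4,3/4]^d$. They are independent of each other and of the data, and the risk includes the expectation over $(U,\tau)$.

\begin{theorem}\label{th:generic}
Suppose that \textbf{(H1)} and \textbf{(H2)} hold with $D\le d-5s$, and let $\Psi$ be given by \eqref{eq:motion}. There is a constant $C$, depending only on $d,D,C_0,s,L,\sigma$, such that for all $n,j\ge1$ the centred KeRF of level $k=dj$ satisfies
\[
R(\widetilde m^{cc}_{\infty,n})\le C\Big(2^{-2sj}+\frac{j^{(d-1)/2}\,2^{Dj}}{n}\Big).
\]
Thus, for $n\ge2$ and a suitable $j$,
\[
R(\widetilde m^{cc}_{\infty,n})\le C\Big(\frac{(\log n)^{(d-1)/2}}{n}\Big)^{2s/(2s+D)}.
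\]
\end{theorem}

For integer $D$, the exponent $2s/(2s+D)$ is the minimax one, already for a uniform design on a $D$-dimensional cube \citep[see][Chapter 3]{GyKoKrWa02}. The codimension condition can always be met by padding the covariates with five zeros. After rescaling, padding and one random rigid motion, the centred KeRF therefore has the rate $n^{-2s/(2s+D)}$, up to a logarithmic factor, for \emph{every} design on $[0,1]^D$. We do not claim that the number $5$ or the logarithmic factor is optimal.

The reason for this improvement is geometric. An elongated cell has the same volume as a cubic one, but it captures less of a low-dimensional set in general position. It thus receives a small weight in the KeRF. The centred forest estimate $m^{cc}_{M,n}$, which is the plain average of $M$ tree predictions (equal to $0$ on empty cells), has no such correction.

\begin{theorem}\label{th:forest}
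Let $2\le D\le d$ be an integer, let $\nu$ be uniform on $\Ball(\mathbf0,1/4)\cap(\R^D\times\{0\}^{d-D})$, and let $\Psi$ be given by \eqref{eq:motion}. Suppose that $Y-m(\bX)$ is $\mathcal N(0,\sigma^2)$ and independent of $\bX$. There are $D'>D$ and $c>0$ such that, for all $n,k\ge1$ and $1\le M\le\infty$,
\[
\sup_mR(m^{cc}_{M,n})\ge c\,n^{-2s/(2s+D')},
\]
where the supremum is over the functions allowed by \textbf{(H1)}.
\end{theorem}

\citet{Sc16} observed in simulations that centred KeRF can be more accurate than centred forests. For $2\le D\le d-5s$, Theorems \ref{th:generic} and \ref{th:forest} give a setting where the gap is a power of $n$, however the forest is tuned.

\paragraph{Back to the uniform design.} When the design is regular, general position can be obtained with an explicit map. For $\bx\in[0,1]^D$, let $d=D+2$ and
\begin{equation}\label{eq:features}
\Psi(\bx)=\Big(x_1,\dots,x_D,\ \frac1D\sum_{l=1}^Dx_l,\ \frac1{D^2}\sum_{l=1}^Dl\,x_l\Big)\in[0,1]^d.
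\end{equation}
The finite KeRF $\widetilde m^{cc}_{M,n}$ is defined as in \eqref{eq:kerf}, its kernel being the proportion of $M$ independent trees in which the two points share a cell.

\begin{theorem}\label{th:explicit}
Suppose that \textbf{(H1)} holds and that $\bX$ has a density on $[0,1]^D$ bounded away from $0$ and $\infty$. Let $\Psi$ be given by \eqref{eq:features} and let $k=d\lceil(\log_2n)/(2s+D)\rceil$. There is a constant $C$ such that, for all $n\ge2$, all $M\in[C(\log n)^{(D+3)/2},\infty]$ and almost all $\bx\in[0,1]^D$,
\[
\E\big[\widetilde m^{cc}_{M,n}(\bx)-m(\bx)\big]^2\le C\,n^{-2s/(2s+D)}.
\]
\end{theorem}

The assumptions are weaker than those of \citet{Sc16} and the loss is the same. With two extra features, the bound $n^{-1/(3+D\log2)}(\log n)^2$ becomes the minimax rate $n^{-2/(D+2)}$, and it holds for a finite forest.

\section{Proofs}

The first proof uses the classical description of search paths by records \citep{De88}.

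\begin{proof}[Proof of Proposition \ref{prop:uf}]
The case $x=z$ is trivial, so by symmetry let $x<z$. Put $P=\sqrt{z(1-x)}$ and $Q=\sqrt{x(1-z)}$. Then $\Delta=P-Q$, $P+Q\le1$ and $P^2-Q^2=z-x$. If one of the points is $1/2$, then $(P+Q)^2\ge P^2+Q^2=1/2$. This gives the last two claims.

Generate the cuts from an i.i.d.\ uniform sequence on $[0,1]$, discarding the terms that fall outside the current cell of $x$. Let $N$ be the number of cuts made before the first one in $(x,z)$, so that $\kappa_a(x,z)=\P[N\ge a]$. With probability $(z-x)\binom{i+j}{i}x^i(1-z)^j$, the first term in $(x,z)$ is preceded by $i$ terms to the left of $x$ and $j$ terms to the right of $z$. The cuts are the upper records of the former and the lower records of the latter. The number of records among $i$ terms has generating function $(t)_i/i!$, where $(t)_i=t(t+1)\cdots(t+i-1)$. Hence, for $0<t\le1$,
\[
\E t^N=(z-x)\sum_{i,j\ge0}\binom{i+j}{i}\frac{(t)_i(t)_j}{i!\,j!}x^i(1-z)^j.
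\]
We have $\binom{i+j}{i}=\sum_r\binom ir\binom jr$ and $\sum_i\binom ir\frac{(t)_i}{i!}x^i=\frac{(t)_r}{r!}x^r(1-x)^{-t-r}$. Together with Parseval's identity, these give
\[
\E t^N=\frac{z-x}{P^{2t}}\sum_{r\ge0}\Big(\frac{(t)_r}{r!}\Big)^2\Big(\frac QP\Big)^{2r}
=\frac{z-x}{\pi}\int_0^\pi|P-Qe^{\mathrm i\phi}|^{-2t}\,\dd\phi.
\]
Substitute $\tan\omega=\frac{P+Q}{P-Q}\tan\frac\phi2$ and write $\varrho_\omega=|P-Qe^{\mathrm i\phi}|$. Then
\[
\frac1{\varrho_\omega^2}=\frac{\cos^2\omega}{(P-Q)^2}+\frac{\sin^2\omega}{(P+Q)^2},\qquad
\dd\omega=\frac{z-x}{2\varrho_\omega^2}\,\dd\phi,
\]
and so $\E t^N=\frac2\pi\int_0^{\pi/2}\varrho_\omega^{2(1-t)}\dd\omega$. Thus $N$ is a mixture of Poisson variables with means $-2\log\varrho_\omega$, that is,
\[
\kappa_a(x,z)=\frac2\pi\int_0^{\pi/2}F_a(\varrho_\omega)\,\dd\omega .
\]
It remains to note that $\varrho_\omega\ge\Delta$ for all $\omega$, and $\varrho_\omega\le\sqrt2\Delta$ for $\omega\le\pi/4$.
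\end{proof}

All upper bounds start from a standard bias--variance inequality. For a kernel $K$ with values in $[0,1]$, let $\mu(\bx)=\E K(\bx,\bX)$ and, when $\mu(\bx)>0$,
\[
B(\bx)=\frac{\E[K(\bx,\bX)\|\bX-\bx\|^s]}{\mu(\bx)},\qquad V(\bx)=\frac{\E[K(\bx,\bX)^2]}{\mu(\bx)^2}.
\]
By Jensen's inequality and since $K\le1$,
\begin{equation}\label{eq:BV}
B(\bx)^2\le\frac{\E[K(\bx,\bX)\|\bX-\bx\|^{2s}]}{\mu(\bx)},\qquad V(\bx)\le\frac1{\mu(\bx)}.
\end{equation}

\begin{lemma}\label{lem:kernel}
Under \textbf{(H1)}, the mean squared error at $\bx$ of the estimate with kernel $K$ is at most $\sigma^2+4L^2$. If $\mu(\bx)>0$, it is also at most $C(B(\bx)^2+V(\bx)/n)$, where $C$ depends only on $d,L,\sigma$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $W_i=K(\bx,\bX_i)$, $w_i=W_i/\sum_{i'}W_{i'}$ and $\delta_i=\|\bX_i-\bx\|^s\le\sqrt d$. The first bound holds conditionally on the covariates, because $\sum_iw_i\le1$. By Chebyshev's inequality, the event $\sum_iW_i<n\mu/2$ has probability at most $4V/n$. Outside this event, $w_i\le2W_i/(n\mu)$ and the conditional error is at most $\sigma^2\sum_iw_i^2+L^2(\sum_iw_i\delta_i)^2$. Finally,
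\[
\E\sum_i\Big(\frac{W_i}{n\mu}\Big)^2=\frac Vn,\qquad \E\Big(\sum_i\frac{W_i\delta_i}{n\mu}\Big)^2\le B^2+\frac{dV}n.\qedhere
\]
\end{proof}

To prove Theorem \ref{th:free}, we compare each kernel with a mixture of boxes. Let $\be_1,\dots,\be_d$ be the canonical basis and let $I_1,\dots,I_k$ be independent uniform coordinates, independent of the $\xi_i$. Set
\[
\Gamma=\sum_{i=1}^k\xi_i\,\be_{I_i},\qquad Z(\by)=\E e^{-|(\Gamma-\by)_+|},
\]
where the positive part is taken coordinatewise. For $\by\in[0,\infty)^d$, define sets $N^-_\by(\bx)\subset N^+_\by(\bx)\subset[0,1]^d$ as follows.
\begin{itemize}
\item For $cc$, both are the dyadic box with sides $e^{-y_l}$ containing $\bx$. Only $\by\in(\log2)\mathbb N^d$ is used.
\item For $ti$, both are $\{\bz:|x_l-z_l|\le e^{-y_l}\text{ for all }l\}$.
\item For $uf$, $N^+_\by(\bx)=\{\bz:\Delta(x_l,z_l)\le e^{-y_l}\text{ for all }l\}$, and $N^-_\by(\bx)$ is defined in the same way with $e^{-y_l}/\sqrt2$.
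\end{itemize}
By \eqref{eq:kerf} and Proposition \ref{prop:uf},
\begin{equation}\label{eq:sandwich}
2^{-d}\,\P[\bz\in N^-_\Gamma(\bx)]\le K_k(\bx,\bz)\le\P[\bz\in N^+_\Gamma(\bx)].
\end{equation}
In all cases the relation $\bz\in N^+_\by(\bx)$ is symmetric, and it implies $|x_l-z_l|\le e^{-y_l}$ for all $l$. The next lemma extends the covering argument of \citet{DeWa80} and \citet{SpSa80} from one neighbourhood to a mixture.

\begin{lemma}\label{lem:cover}
Let $K=K_k$. There is a constant $C$, depending only on $d$, such that for every design $\nu$ and every $\by$,
\[
\int\frac{\nu(N^+_\by(\bx))}{\mu(\bx)}\,\nu(\dd\bx)\le\frac C{Z(\by)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Put $g(\by')=e^{-|(\by'-\by)_+|}$. The set $N^+_\by(\bz)$ can be covered by at most $C/g(\by')$ boxes $E$ such that $E\subset N^-_{\by'}(\bx)$ for all $\bx\in E$. For $cc$, use the dyadic boxes with sides $e^{-y'_l}$. For $ti$, use a grid with the same sides. For $uf$, use a grid with sides $e^{-y_l'}/\sqrt2$ in the coordinates $\arcsin\sqrt{x_l}$, where $\Delta$ lies between $2/\pi$ times the distance and the distance itself.

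Each such box satisfies $\int_E\nu(\dd\bx)/\nu(N^-_{\by'}(\bx))\le1$. In particular the denominator is positive for $\nu$-almost all $\bx$, and so is $\mu(\bx)$. By symmetry and Fubini's theorem,
\begin{equation}\label{eq:cover}
\int\frac{\nu(N^+_\by(\bx))}{\nu(N^-_{\by'}(\bx))}\nu(\dd\bx)
=\int\!\!\int_{N^+_\by(\bz)}\frac{\nu(\dd\bx)}{\nu(N^-_{\by'}(\bx))}\,\nu(\dd\bz)\le\frac C{g(\by')}.
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:sandwich} give
\[
Z(\by)^2=(\E g(\Gamma))^2\le2^d\mu(\bx)\,\E\Big[\frac{g(\Gamma)^2}{\nu(N^-_\Gamma(\bx))}\Big].
\]
Multiply by $\nu(N^+_\by(\bx))/\mu(\bx)$ and integrate in $\bx$. By \eqref{eq:cover}, the right-hand side becomes at most $C\,\E g(\Gamma)=CZ(\by)$.
\end{proof}

The design has now disappeared, and the bias reduces to an estimate on the random walk $\Gamma$.

\begin{lemma}\label{lem:tilt}
For all $k\ge1$, $\E[e^{-2s\Gamma_1}/Z(\Gamma)]\le C\beta^k$.
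\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
For $cc$ with $d=1$, $\Gamma$ is deterministic, $Z(\Gamma)=1$ and $\beta=4^{-s}$. We exclude this case from now on. Since $Z(\by)\ge Z(\mathbf0)=\gamma^{-k}$, we may also assume that $k$ is large.

For $\lambda\in[0,3]^d$, let
\[
\Lambda(\lambda)=\log\Big(\frac1d\sum_l\varphi(\lambda_l)\Big),\qquad \dd\P_\lambda=e^{-\lambda\cdot\Gamma-k\Lambda(\lambda)}\dd\P.
\]
Under $\P_\lambda$, the vector $\Gamma$ is a sum of $k$ i.i.d.\ vectors with mean $v(\lambda)=-\nabla\Lambda(\lambda)$ and with exponential tails, uniformly in $\lambda$. Moreover,
\begin{equation}\label{eq:Ztilt}
Z(\by)=e^{\lambda\cdot\by+k\Lambda(\lambda)}\,\E_\lambda\exp\Big(-\sum_l\big[(\Gamma_l-y_l)_+-\lambda_l(\Gamma_l-y_l)\big]\Big).
\end{equation}

\emph{A bound valid for all $\by$.} Let $\lambda$ minimize $\lambda\cdot\by+k\Lambda(\lambda)$ over $[0,1]^d$. The first-order conditions say that the $1$-Lipschitz function $u\mapsto u_+-\lambda_lu$ vanishes at $u=kv_l(\lambda)-y_l$. By Jensen's inequality, the expectation in \eqref{eq:Ztilt} is therefore at least $\exp(-\sum_l\E_\lambda|\Gamma_l-kv_l(\lambda)|)\ge e^{-C\sqrt k}$. Rounding $\lambda$ down to the grid $\mathcal G=\{0,\frac1k,\dots,1\}^d$ does not increase $\lambda\cdot\by$, and changes $k\Lambda(\lambda)$ by at most a constant. Hence
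\begin{equation}\label{eq:crude}
\frac1{Z(\by)}\le Ce^{C\sqrt k}\sum_{\lambda\in\mathcal G}e^{-\lambda\cdot\by-k\Lambda(\lambda)}.
\end{equation}

\emph{The main region.} The function $t\mapsto v_1(t\be_1)$ is strictly decreasing, because its derivative is minus the variance of a nondegenerate variable. For $l\ge2$, $v_l(t\be_1)=\E\xi/(d-1+\varphi(t))$ is strictly increasing. Writing $v=v(\be_1)$ and $v'=v((1+2s)\be_1)$, we can thus fix $\epsilon>0$ with $v_1'\le v_1-2\epsilon$ and $v_l'\ge v_l+2\epsilon$ for $l\ge2$. Let
\[
H=\{\by:\ y_1\le k(v_1-\epsilon),\ \ y_l\ge k(v_l+\epsilon)\text{ for all }l\ge2\}.
\]
For $\by\in H$, apply \eqref{eq:Ztilt} with $\lambda=\be_1$. The sum vanishes when $\max_l|\Gamma_l-kv_l|\le k\epsilon$, an event of $\P_{\be_1}$-probability at least $1/2$ for large $k$. So $Z(\by)\ge\frac12e^{y_1+k\Lambda(\be_1)}$, and
\[
\E\big[\ind_{\Gamma\in H}\,e^{-2s\Gamma_1}/Z(\Gamma)\big]\le2e^{k\Lambda((1+2s)\be_1)-k\Lambda(\be_1)}=2\beta^k.
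\]

\emph{The remaining region.} By \eqref{eq:crude},
\begin{equation}\label{eq:rest}
\E\big[\ind_{\Gamma\notin H}\,e^{-2s\Gamma_1}/Z(\Gamma)\big]\le Ce^{C\sqrt k}\sum_{\lambda\in\mathcal G}\beta(\lambda)^k\,\P_{\lambda+2s\be_1}[\Gamma\notin H],
\end{equation}
where
\[
\beta(\lambda)=e^{\Lambda(\lambda+2s\be_1)-\Lambda(\lambda)}=1-\Big(1-\frac{\varphi(\lambda_1+2s)}{\varphi(\lambda_1)}\Big)\frac{\varphi(\lambda_1)}{\sum_l\varphi(\lambda_l)}.
\]
The factor in parentheses is positive and nonincreasing in $\lambda_1$, and strictly decreasing for $ti$ and $uf$. If $d\ge2$, the last fraction is strictly decreasing in $\lambda_1$ and strictly increasing in the other coordinates. Thus $\be_1$ is the unique maximizer of $\beta(\lambda)$ on $[0,1]^d$, and $\beta(\be_1)=\beta$.

For $\lambda$ in a small neighbourhood of $\be_1$, the mean $v(\lambda+2s\be_1)$ is within $\epsilon/2$ of $v'$. Bernstein's inequality then bounds the probability in \eqref{eq:rest} by $Ce^{-ck}$. Outside this neighbourhood, $\beta(\lambda)\le\beta e^{-c}$ by compactness. Therefore \eqref{eq:rest} is at most $C(k+1)^de^{C\sqrt k-ck}\beta^k\le C\beta^k$.
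\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}]
\emph{Upper bound.} Since $N^+_{\mathbf0}(\bx)=[0,1]^d$, inequality \eqref{eq:BV} and Lemma \ref{lem:cover} give $\int V\dd\nu\le C/Z(\mathbf0)=C\gamma^k$. By \eqref{eq:BV}, \eqref{eq:sandwich} and the inequality $\|\bv\|^{2s}\le\sum_l|v_l|^{2s}$,
\[
\int B^2\dd\nu\le\sum_{l=1}^d\E\Big[e^{-2s\Gamma_l}\int\frac{\nu(N^+_\Gamma(\bx))}{\mu(\bx)}\nu(\dd\bx)\Big].
\]
This is at most $C\beta^k$ by Lemmas \ref{lem:cover} and \ref{lem:tilt} and the symmetry between coordinates. Lemma \ref{lem:kernel} concludes.

\emph{Lower bound for the variance.} Let $N=\lceil\min(n,\gamma^k)\rceil$. Draw $\bz_1,\dots,\bz_N$ independently and uniformly in the cube, and let $\nu$ be uniform on these points. Take $m=0$ and independent $\mathcal N(0,\sigma^2)$ noise. By \eqref{eq:sandwich}, $\E K_k(\bz_1,\bz_2)\le2^d\gamma^{-k}$, so $\E K_k(\bz_1,\bX_i)\le C/N$. Also $K_k(\bz_1,\bz_1)=1$. By exchangeability and Jensen's inequality, the risk averaged over $\bz_1,\dots,\bz_N$ is at least
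\[
\sigma^2n\,\E\frac{\ind_{\bX_1=\bz_1}}{\big(1+\sum_{i\ge2}K_k(\bz_1,\bX_i)\big)^2}\ge\frac{\sigma^2n/N}{(1+Cn/N)^2}\ge\frac{cN}n.
\]
Some choice of the points thus gives a risk of at least $c\min(1,\gamma^k/n)$.

\emph{Lower bound for the bias.} Let $\ell=e^{-\Gamma_1}$ and $F(t)=\P[\ell\ge t]$. Put $o=0$ for $cc$ and $ti$, and $o=1/2$ for $uf$. For $t\in[0,1/2]$, let $\bx(t)=(o+t,0,\dots,0)$, and abbreviate $K(t,t')=K_k(\bx(t),\bx(t'))$. The definitions and Proposition \ref{prop:uf} yield
\[
K(t,t')\le F(|t-t'|),\qquad K(t,0)\ge\tfrac12F(2t).
\]
Let $T$ have density $2F(2t)/\E\ell$ on $[0,1/2]$. Then
\[
b:=\E T^{2s}=\frac{4^{-s}\,\E\ell^{1+2s}}{(1+2s)\E\ell}=\frac{4^{-s}\beta^k}{1+2s}.
\]
Call $t$ good if $t^{2s}\ge b/4$ and $0<F(t/2)\le256F(2t)$. The values that fail the first condition contribute at most $b/4$ to $\E T^{2s}$. Those that fail the second contribute at most
\[
\frac1{256}\int_0^\infty t^{2s}\,\frac{2F(t/2)}{\E\ell}\,\dd t=\frac{4^{1+2s}b}{256}\le\frac b4.
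\]
Hence $\E[T^{2s}\ind_{T\text{ good}}]\ge b/2$. For a good $t$, split according to whether $|T-t|>t/2$. On $[t/2,3t/2]$ the density of $T$ is at most $2F(t)/\E\ell$, and $\int_\R F(|u|)\dd u=2\E\ell$. Consequently,
\[
\E[K(t,T)T^s]\le F(t/2)\sqrt b+4(3t/2)^sF(t)\le8t^sF(t/2)\le2^{12}\,t^sK(t,0).
\]

Now let $\epsilon=2^{-16}$. Let $\bX=\bx(T)$ with probability $\epsilon$, and $\bX=\bx(0)$ otherwise. Take $Y=m(\bX)$ with $m(\bx)=L|x_1-o|^s$, and fix a good $t$. By Markov's inequality, with probability at least $1-2\epsilon$, half of the sample or more is at $\bx(0)$. The denominator of $\widetilde m_{\infty,n}(\bx(t))$ is then at least $nK(t,0)/2$. With probability at least $3/4$, its numerator is at most $4n\epsilon L2^{12}t^sK(t,0)$. On both events,
\[
\widetilde m_{\infty,n}(\bx(t))\le Lt^s/2=m(\bx(t))/2.
\]
The mean squared error at $\bx(t)$ is thus at least $L^2t^{2s}/8$. Integrating over the good values gives $R(\widetilde m_{\infty,n})\ge\epsilon L^2b/16=c\beta^k$. The two lower bounds together prove the theorem.
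\end{proof}

The upper bounds of Section 4 rest on two properties of the centred kernel. For $k=dj$ with $j\ge1$, put
\[
h=2^{-j},\qquad \ba^*=(j,\dots,j),\qquad p^*=p_k(\ba^*)=\max_\ba p_k(\ba)\asymp j^{-(d-1)/2}.
\]
Let $\mathcal C(\bx,\bz)$ be the number of $\ba$ with $|\ba|=k$ and $\bz\in A_\ba(\bx)$. Then
\begin{equation}\label{eq:cc}
p^*\ind_{\bz\in A_{\ba^*}(\bx)}\le K_k(\bx,\bz)\le p^*\mathcal C(\bx,\bz).
\end{equation}
We also write $\Pi(\bv)=\prod_{l=1}^d|v_l|$. Part $(ii)$ below is a variant of the usual random-shift argument for dyadic grids.

\begin{lemma}\label{lem:cc}
$(i)$ For every $\theta>0$, $\mathcal C(\bx,\bz)\le C_\theta\,\Pi((\bz-\bx)/h)^{-\theta}$.

$(ii)$ Let $\bx$ be a random point of $[0,1]^d$ whose coordinates are independent, with densities at most $2$. There is a random integer $u^*\ge0$ such that $\P[u^*=u]\le C_\theta2^{-\theta du}$ for all $u\ge0$ and $\theta\in(0,1)$, and
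\[
K_k(\bx,\bz)\ge p^*e^{-du^*}\qquad\text{for all }\bz\in\Ball(\bx,2^{-u^*}h)\cap[0,1]^d.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:cc}]
$(i)$ We may assume $x_l\ne z_l$ for all $l$. If $\bz\in A_\ba(\bx)$, then $a_l\le J_l:=\lfloor-\log_2|x_l-z_l|\rfloor$. Let $q=\sum_lJ_l-k$. There is no admissible $\ba$ if $q<0$. Otherwise there are at most $(q+1)^{d-1}\le C_\theta2^{\theta q}$ of them. Finally, $2^q\le1/\Pi((\bz-\bx)/h)$.

$(ii)$ For $u\ge0$, let $J_l(u)$ be the largest $i\in\{0,\dots,j+u\}$ such that $[x_l-2^{-u}h,x_l+2^{-u}h]\cap[0,1]$ lies in one dyadic interval of length $2^{-i}$. Put $G_l=j+u-J_l(u)$. If $G_l\ge g\ge1$, then $x_l$ is within $2^{-j-u}$ of a multiple of $2^{-(j+u-g+1)}$ in $(0,1)$. So $\P[G_l\ge g]\le8\cdot2^{-g}$, and $\E2^{\theta G_l}\le C_\theta$. By independence,
\[
\P\Big[\sum_lJ_l(u)<k\Big]=\P\Big[\sum_lG_l>du\Big]\le C_\theta2^{-\theta du}.
\]
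The first $u$ with $\sum_lJ_l(u)\ge k$, which we call $u^*$, therefore has the required tail.

Choose $\ba$ with $|\ba|=k$ and $0\le a_l\le J_l(u^*)$. The box $A_\ba(\bx)$ contains $\Ball(\bx,2^{-u^*}h)\cap[0,1]^d$, so it suffices to bound $p_k(\ba)$ from below. The numbers $y_l=a_l-j$ lie in $[-j,u^*]$ and sum to zero. Expanding $\sum_l(y_l+j)(u^*-y_l)\ge0$ gives $\sum_ly_l^2\le dju^*$. Next, for every integer $a\ge0$,
\[
\log(a!/j!)-(a-j)\log j\le(a-j)^2/j.
\]
For $a\ge j$ this follows from $\log(1+t)\le t$. For $a<j$, the left-hand side is at most $-\int_a^j\log(t/j)\dd t=j-a+a\log(a/j)$, and the same inequality applies. Summing over coordinates, $\log(p^*/p_k(\ba))\le\sum_ly_l^2/j\le du^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}]
We apply Lemma \ref{lem:kernel}, given $(U,\tau)$, to $K(\bx,\bz)=K_k(\Psi(\bx),\Psi(\bz))$. By \textbf{(H2)}, the set $\Psi(S)$ meets at most $Ch^{-D}$ dyadic cubes of side $h$. Hence \eqref{eq:BV} and \eqref{eq:cc} give
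\[
\int V\dd\nu\le Ch^{-D}/p^*\le Cj^{(d-1)/2}2^{Dj}.
\]
For the bias, let $S_i(\bx)=\Ball(\bx,2^ih)\setminus\Ball(\bx,2^{i-1}h)$ for $i\ge1$. By \eqref{eq:BV},
\begin{equation}\label{eq:shell}
B(\bx)^2\le h^{2s}\Big(1+\sum_{i\ge1}2^{2si}\pi_i(\bx)\Big),\qquad
\pi_i(\bx)=\int_{S_i(\bx)}\frac{K(\bx,\bz)}{\mu(\bx)}\nu(\dd\bz)\le1.
\end{equation}
Since $1+\log_2e<5/2$ and $d-D\ge5s$, we can choose $\eta$ slightly above $2/5$, and then $\theta$ slightly below $1$, so that
\begin{equation}\label{eq:param}
\eta(1+\log_2e)<\theta,\qquad\eta(\theta d-D)>2s.
\end{equation}
Define
\[
T_i(\bx)=\int_{S_i(\bx)}\Pi\big(U(\bz-\bx)/h\big)^{-\theta}\nu(\dd\bz).
\]
The squared coordinates of a uniform unit vector follow the Dirichlet law with parameters $1/2$. As $\theta<1$, it follows that $\E\,\Pi(U\bv)^{-\theta}=C\|\bv\|^{-\theta d}$ with $C<\infty$. Thus $\E T_i(\bx)\le C2^{-\theta di}\nu(\Ball(\bx,2^ih))$. The argument used for \eqref{eq:cover}, with the covering in \textbf{(H2)}, shows that
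\[
\int\frac{\nu(\Ball(\bx,2^ih))}{\nu(\Ball(\bx,2^{-u}h))}\nu(\dd\bx)\le C_02^{D(i+u)}.
\]

Fix $\bx\in S$. Given $U$, Lemma \ref{lem:cc}$(ii)$ applies to the point $\Psi(\bx)$. On the event $u^*=u$, the two parts of the lemma give
\[
\pi_i(\bx)\le\pi_i(\bx)^\eta\le C\Big(\frac{e^{du}\,T_i(\bx)}{\nu(\Ball(\bx,2^{-u}h))}\Big)^\eta .
\]
The right-hand side does not depend on $\tau$. We take the expectation over $\tau$ first, and then use Jensen's inequality in $(U,\bx)$. This yields
\[
\E\int\pi_i\,\dd\nu\le C\sum_{u\ge0}2^{-\theta du}\big(e^{du}\,2^{-\theta di}\,2^{D(i+u)}\big)^\eta\le C2^{-\eta(\theta d-D)i},
\]
where the series converges by the first condition in \eqref{eq:param} and $D\le d$. The second condition and \eqref{eq:shell} now give $\E\int B^2\dd\nu\le Ch^{2s}$, which proves the first bound. The second follows by taking $h\asymp((\log n)^{(d-1)/2}/n)^{1/(2s+D)}$.
\end{proof}

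\begin{proof}[Proof of Theorem \ref{th:forest}]
By Jensen's inequality over the trees, it suffices to treat $M=\infty$. Write $A'_\ba(\bx)=\Psi^{-1}(A_\ba(\Psi(\bx)))$. The forest estimate is $\sum_iw_i(\bx)Y_i$, where
\[
w_i(\bx)=\sum_{|\ba|=k}p_k(\ba)\frac{\ind_{\bX_i\in A'_\ba(\bx)}}{\sum_{i'}\ind_{\bX_{i'}\in A'_\ba(\bx)}}.
\]
Denote by $R^*$ the supremum to be bounded, and let $\bX\sim\nu$ be an independent test point.

\emph{Bias.} For $0<r\le1$, consider $m(\bx)=\frac L2r^s\cos(\omega\cdot\bx/r+\phi)$, with $\omega$ uniform in the unit ball and $\phi$ independent and uniform on $[0,2\pi]$. Each such function is allowed by \textbf{(H1)}. The characteristic function $\chi$ of $\omega$ is real, and $\chi(\bv)\le1-c$ for $\|\bv\|\ge1$. Averaging over $\phi$ and applying Jensen's inequality, we get
\[
R^*\ge\frac{L^2r^{2s}}8\Big(1-\E\sum_iw_i(\bX)\chi\big((\bX_i-\bX)/r\big)\Big)^2.
\]
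The quantity in parentheses is an average over $\ba$ of nonnegative terms, to which an empty cell contributes $1$. Keeping one term gives
\begin{equation}\label{eq:forestbias}
R^*\ge c\,r^{2s}\,p_k(\ba)^2\,\P[\|\bX'-\bX\|>r]^2,
\end{equation}
where $\bX'$ is drawn from $\nu$ conditioned on $A'_\ba(\bX)$.

Take $\ba=(q+u,q,\dots,q)$ with $q=\lfloor(1-\epsilon)k/d\rfloor$ and $u=k-dq$. At most $C2^{qD+u}$ cells of this shape meet the support. With probability at least $1/2$, the first $D$ entries of the first row of $U$ form a vector of norm at least $c$. On this event, $\nu(A'_\ba(\bx)\cap\Ball(\bx,r))\le Cr^{D-1}2^{-q-u}$ for all $\bx$ in the support. Therefore
\[
\P\big[\|\bX'-\bX\|\le r\,\big|\,U,\tau\big]=\int\frac{\nu(A'_\ba(\bx)\cap\Ball(\bx,r))}{\nu(A'_\ba(\bx))}\nu(\dd\bx)\le C(r2^q)^{D-1}.
\]
Since $D\ge2$, this is at most $1/2$ when $r$ is a small constant times $2^{-q}$. By Stirling's formula, $p_k(\ba)\ge c(k+1)^{-d}e^{-C\epsilon^2k}$, with $C$ depending only on $d$. Fixing $\epsilon>0$ small enough, we deduce from \eqref{eq:forestbias} that
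\begin{equation}\label{eq:f1}
R^*\ge c\,2^{-2s(1-\epsilon/2)k/d}\qquad\text{for all }k.
\end{equation}

\emph{Variance.} By \eqref{eq:f1}, we may assume that $k$ is large. Take $m\equiv L$ and $q'=\lfloor(1-\epsilon/4)k/d\rfloor$. Let $Q$ be the preimage under $\Psi$ of the dyadic cube of side $2^{-q'}$ containing $\Psi(\bx)$, and let $N$ be the number of observations in $Q$. By the law of large numbers, the shapes with $A'_\ba(\bx)\subset Q$ have total probability at least $1/2$. With $w_0=1-\sum_{i\ge1}w_i(\bx)$, this implies $w_0+\sum_{\bX_i\in Q}w_i(\bx)\ge1/2$. By the Cauchy--Schwarz inequality, the error at $\bx$ given $\Psi$ and the covariates satisfies
\[
L^2w_0^2+\sigma^2\sum_{i\ge1}w_i(\bx)^2\ge\frac c{N+1}.
\]
Since $\E N\le Cn2^{-q'D}$, we obtain $R^*\ge c\min(1,2^{(1-\epsilon/4)kD/d}/n)$. Combining this with \eqref{eq:f1} and minimizing over $k$ proves the theorem with $D'=D(1-\epsilon/4)/(1-\epsilon/2)$.
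\end{proof}

\begin{proof}[Proof of Theorem \ref{th:explicit}]
Here $h=2^{-k/d}\asymp n^{-1/(2s+D)}$. Fix $\bx$ such that no coordinate of $\Psi(\bx)$ is a dyadic rational, which excludes only a null set. Let $\hat p(\ba)$ be the proportion of trees in which the cell of $\Psi(\bx)$ is $A_\ba(\Psi(\bx))$, with $\hat p=p_k$ if $M=\infty$. Since $p^*\asymp(\log n)^{-(D+1)/2}$, the assumption on $M$ makes $Mp^*$ larger than any prescribed multiple of $\log n$. By Chernoff's inequality and a union bound over at most $(k+1)^d$ shapes,
\[
\hat p(\ba^*)\ge p^*/2\qquad\text{and}\qquad\max_\ba\hat p(\ba)\le2p^*
\]
with probability at least $1-C/n$. The complementary event contributes at most $C/n$ to the error. We now condition on trees satisfying these inequalities, so that \eqref{eq:cc} holds at $\Psi(\bx)$ for the finite kernel, up to factors $2$.

The hyperplanes $\{\bv\in\R^D:\Psi_l(\bv)=i\}$, for $i\in\mathbb Z$ and $1\le l\le d$, form a locally finite arrangement that is invariant under $D^2\mathbb Z^D$. It has finitely many open regions up to translation, so their volumes are bounded below. The set $\Psi^{-1}(A_{\ba^*}(\Psi(\bx)))$ lies in $[0,1]^D$ and contains one of these regions scaled by $h$. Hence
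\begin{equation}\label{eq:mulow}
\mu(\bx)\ge c\,p^*h^D.
\end{equation}

Any $D$ of the $d$ linear forms $\Psi_l$ are independent, because all entries and all $2\times2$ minors of the matrix with rows $(1,\dots,1)$ and $(1,2,\dots,D)$ are nonzero. At a point $\bv\ne\mathbf0$, at most $D-1$ of the forms vanish, and those that do are independent. So $\Pi(\Psi(\bv))^{-\theta}$ is locally integrable away from the origin for $0<\theta<1$. By homogeneity,
\[
\int_{2^i\le\|\bv\|<2^{i+1}}\Pi(\Psi(\bv))^{-\theta}\,\dd\bv=C_\theta\,2^{i(D-\theta d)},\qquad i\in\mathbb Z.
\]
Write $\bz=\bx+h\bv$. By Lemma \ref{lem:cc}$(i)$, both $\mathcal C(\Psi(\bx),\Psi(\bz))$ and its square are at most $C_\theta\Pi(\Psi(\bv))^{-\theta}$, for every $\theta>0$. On $\|\bv\|<1$ use some $\theta<D/d$. On $\|\bv\|\ge1$ use some $\theta\in((D+s)/d,1)$, which is possible since $d=D+2$. Summing over $i$, we find that the kernel $K$ of the estimate satisfies
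\[
\E[K(\bx,\bX)\|\bX-\bx\|^s]\le Cp^*h^{D+s},\qquad\E[K(\bx,\bX)^2]\le C(p^*)^2h^D.
\]
With \eqref{eq:mulow}, this gives $B(\bx)\le Ch^s$ and $V(\bx)\le Ch^{-D}$. Lemma \ref{lem:kernel} bounds the error by $C(h^{2s}+1/(nh^D))\le Cn^{-2s/(2s+D)}$.
\end{proof}

\end{document}
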